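# What Is a Truncation Layer Worth Against Sparse Attacks?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A truncation layer protects a neural network from sparse attacks by weighting the input and zeroing its $r$ largest and $r$ smallest entries. Existing guarantees set $r$ equal to the attack budget. We ask how much further such a network can go, and answer this for Gaussian mixtures with a spread-out signal. Suppose the layer feeds $m$ neurons, followed by arbitrary processing, and let $\kappa=s\sqrt{m/2\pi}$, where $s$ is the signal-to-noise ratio. For large $s$, the best robust error jumps from nearly $0$ to $1/2$ at the budget $\min\{r+2\kappa,\ \tfrac32r+\kappa\}$. Thus a layer of level $r$ can add as much as $3r/2$ to the tolerated budget. Reaching this threshold requires some truncation weights to have the wrong sign: with the signs of the Bayes classifier, the threshold is only $r+\kappa$. We determine the threshold for every sign pattern, and show that wrong signs help at every signal-to-noise ratio.**

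***Index Terms*—Robust classification, sparse attack, truncation, neural networks, unidirectional errors.**

## I. Introduction

Classifiers deployed in safety-critical systems may receive inputs in which a few coordinates have been overwritten. The usual model for this threat is the $\ell_0$–adversary, who replaces up to $k$ coordinates by arbitrary values. Since the values are unbounded, a single corrupted coordinate can control every neuron that reads it.

Beliaev, Delgosha, Hassani, and Pedarsani [1] proposed a simple defense. The input is multiplied coordinatewise by a weight vector, the top and bottom $r$ products are set to zero, and the result is passed to an ordinary network. They proved that, for Gaussian mixtures, taking $r=k$ and summing the remaining entries is optimal up to polylogarithmic factors in the budget.

In that theorem, the network behind the layer plays no role. The experiments in [1], however, use full networks and report robustness at budgets well above $r$, although only against black-box attacks. This raises a question: *how many corruptions can a truncation layer and the network behind it withstand together?*

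One might expect the layer to absorb $r$ corruptions and the network to handle the rest. We show that this is correct when the weights have their natural signs, and that other signs do better. The reason is that an adversary pays for the two ends of the layer separately. Passing large positive values costs $r$ coordinates, and passing large negative values costs another $r$. A suitable network forces the adversary to need both.

The contributions of this paper are as follows.

- We find the critical budget of truncated networks, $\min\{r+2\kappa,\frac32r+\kappa\}$, including its constants. The converse covers all weights, depths, and activations.
- We find the critical budget for every sign pattern of the truncation weights. It is lowest for the Bayes signs, and approaches its maximum when a small positive fraction of the signal is weighted with the opposite sign.
- We give explicit networks attaining these thresholds, and prove that opposite signs help at every signal-to-noise ratio.

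Section II reviews related work and Section III sets up the problem. Section IV describes our networks, Section V states the results, and Section VI discusses them. All proofs are in the Appendix.

## II. Related Work

The closest works are [1] and the earlier study of truncated linear classifiers by Delgosha, Hassani, and Pedarsani [2]. These were extended to general noise in [3] and to learning from samples in [4]. Their guarantees concern a single truncated sum whose level equals the budget. For a flat signal in $d$ coordinates, [2] and [3] place the largest tolerable budget near $\sqrt d$. The order $\sqrt m$ of our quantity $\kappa$ is the analogue for $m$ neurons. Our subject is how the threshold depends on the layer, that is, on $r$ and on the signs of its weights.

Shamir et al. [5] explain why piecewise linear networks in general position should fail under sparse attacks. Our networks have saturating units and disjoint blocks of inputs, so they are not in general position. Width requirements for robust memorization of finite datasets are studied in [6]. Trimmed statistics are estimated from linear sketches in [7], where compression precedes trimming. Here the order is reversed.

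Several ingredients come from elsewhere. The layer turns out to produce *unidirectional errors*, a classical topic in coding theory [8], [9]. The case analysis in Lemma 2 parallels the distance conditions for codes that correct both symmetric and unidirectional errors [10], and our witness neuron plays the role of Berger's check symbol [8]. Voting over blocks is the median-of-means idea [11]. Our converse follows the optimal transport view of robust error [12], [13], and uses Stam's identity for the score of a linear image [14].

## III. Problem Setup

The label $y$ is uniform on $\{\pm1\}$, and $x\sim\mathcal N(y\mu,\Sigma)$ with $\Sigma$ diagonal and positive definite. Let $\nu=\Sigma^{-1/2}\mu$ and $s=\|\nu\|_2$. Without an adversary, the optimal error is $\bar\Phi(s)$, where $\bar\Phi=1-\Phi$ is the standard normal tail. Coordinate scalings can be absorbed into the weights below, so we assume
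$$x=y\nu+z,\qquad z\sim\mathcal N(0,I_d).$$
The robust error of a classifier $\mathcal C$ at budget $k$ is
$$\mathcal L(\mathcal C,k)=\mathbb P\big(\exists x':\ \|x'-x\|_0\le k,\ \mathcal C(x')\ne y\big).$$

For $u\in\mathbb R^d$, let $[u]_r$ be $u$ with its $r$ largest and $r$ smallest entries set to zero. Ties are broken by any fixed rule. The other entries are called *survivors*. An *$(r,m)$–network* is a classifier
$$\mathcal C(x)=g\big(A\,[w\odot x]_r\big),\tag{1}$$
where $w\in\mathbb R^d$, $A\in\mathbb R^{m\times d}$, and $g:\mathbb R^m\to\{\pm1\}$ is any Borel function. This includes every network of [1] whose first hidden layer has $m$ neurons. We write $\mathcal L_{r,m}(k)$ for the infimum of the robust error over $(r,m)$–networks. It is at most $1/2$, since $g$ may be constant.

For a sign pattern $\sigma\in\{\pm1\}^d$, let $\mathcal L^\sigma_{r,m}(k)$ be the same infimum restricted to weights with $\sigma_iw_i\ge0$ for all $i$. The *mismatch* of $\sigma$ is
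$$\theta(\sigma)=s^{-2}\sum_{i:\ \sigma_i\nu_i<0}\nu_i^2 .$$
The Bayes weights $w=\nu$ have mismatch zero. Negating $w$ and $A$ exchanges $\theta$ with $1-\theta$, so it suffices to consider $\theta\le1/2$.

Throughout, $s>0$ is fixed, $d\to\infty$, and $\nu,r,m,k,\sigma$ depend on $d$. We assume
$$m\to\infty,\qquad (r+\sqrt m)\,\|\nu\|_\infty\sqrt{\log d}\to0,\tag{2}$$
and define
$$\kappa=s\sqrt{m/(2\pi)} .$$
For a flat signal, (2) allows any $r+\sqrt m=o(\sqrt{d/\log d})$. Up to logarithmic factors, this covers all budgets at which any classifier can succeed [2]. Constants in $O(\cdot)$ may depend on fixed parameters such as $s$.

## IV. The Proposed Algorithm

### A. Truncation

Under (2), all clean entries of $w\odot x$ are small for the weights we use. An attack therefore matters only if a large entry survives. A large positive entry survives only when $r$ others lie above it, and the adversary must supply these as decoys. The same holds at the bottom. Writing $q=k-r$, the adversary has three options:

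1. raise up to $q$ survivors;
2. lower up to $q$ survivors;
3. move up to $k-2r$ survivors in arbitrary directions.

Lemmas 1 and 2 in the Appendix make this precise.

### B. Robust Neural Networks

Assume $k\ge r$. Given $\sigma$, set $w_i=\sigma_i|\nu_i|$. Let $G_2=\{i:\sigma_i\nu_i<0\}$, and let $G_1$ be its complement. The network has three parameters: a share $\xi\in[0,1]$ of the width, a weight $\lambda\in[0,\min\{r,3\kappa\}]$, and a small number $c>0$.

Split $G_1$ into $\lfloor\xi(m-1)\rfloor$ blocks and $G_2$ into $\lfloor(1-\xi)(m-1)\rfloor$ blocks. By cutting the cumulative sum of the $\nu_i^2$ at equal steps, we make the energy $\|\nu_I\|_2^2$ of each block $I$ differ from its group's average by at most $\|\nu\|_\infty^2$. A group that is allotted no blocks gives an empty sum below.

Let $\operatorname{clip}_a$ be the projection onto $[-a/2,a/2]$. For $v\in\mathbb R^d$, define
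$$U_1(v)=\sum_{\text{blocks }I\subseteq G_1}\operatorname{clip}_1\!\Big(\frac{\sum_{i\in I}v_i}{c\|\nu_I\|_2}\Big),\qquad U_2(v)=-\sum_{\text{blocks }I\subseteq G_2}\operatorname{clip}_1\!\Big(\frac{\sum_{i\in I}v_i}{c\|\nu_I\|_2}\Big),$$
$$V(v)=-\operatorname{clip}_1\!\Big(\frac1c\sum_{i\in G_2}v_i\Big),\qquad f=U_1+\operatorname{clip}_q(U_2+\lambda V).\tag{3}$$
The classifier is $\operatorname{sgn}f([w\odot x]_r)$. It is an $(r,m)$–network, and each clip can be implemented by two ReLUs in series.

We call $V$ the *witness*. To see its purpose, take $\xi=1$, $\lambda=\min\{r,q\}$, a small mismatch, and large $s$. The blocks vote for the correct label with a total margin of about $\kappa$, and the witness adds $\lambda/2$.

An attack in one direction moves $U_1$ and $V$ in opposite directions, so it can damage only one of them. An attack in both directions can flip the witness as well, but it spends $r\ge\lambda$ more coordinates on decoys. Either way, the score moves by at most $q$. The network is therefore robust when $q<\kappa+\frac12\min\{r,q\}$, which is the threshold of Theorem 1.

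## V. Theoretical Framework

### A. The Critical Budget

Define
$$K=\min\{r+2\kappa,\ \tfrac32r+\kappa\}.$$

**Theorem 1:** Assume (2) and fix $\varepsilon\in(0,1)$.

(a) If $k\ge K+\varepsilon\kappa$, then $\mathcal L_{r,m}(k)\to\frac12$.

(b) If $k\le K-\varepsilon\kappa$, then $\limsup\mathcal L_{r,m}(k)\le3\bar\Phi(\varepsilon s/8)$.

For well-separated classes, the error thus passes from nearly zero to that of a random guess within a small fraction of $\kappa$, even when $r\gg\kappa$. If $r\le2\kappa$, each unit of truncation buys $3/2$ units of budget. If $r\ge2\kappa$, the contribution of the network is doubled, as if it were four times as wide.

### B. The Role of the Signs

For $a,b\ge0$, let
$$\Gamma(a,b)=\min\big\{r+2\max(a,b),\ \tfrac32r+a+b\big\}.$$
Set $K_0=r+\kappa$, and for $0<\theta\le\frac12$ set
$$K_\theta=\max_{0\le\xi\le1}\Gamma\Big(\kappa\sqrt{(1-\theta)\xi},\ \kappa\sqrt{\theta(1-\xi)}\Big).\tag{4}$$

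**Theorem 2:** Assume (2), suppose $\theta(\sigma)\to\theta\in[0,\frac12]$, and fix $\varepsilon\in(0,1)$.

(a) If $k\ge K_\theta+\varepsilon\kappa$, then $\mathcal L^\sigma_{r,m}(k)\to\frac12$.

(b) If $k\le K_\theta-\varepsilon\kappa$, then
$$\limsup\mathcal L^\sigma_{r,m}(k)\le\begin{cases}\bar\Phi\big(\varepsilon s\sqrt{2/\pi}\big),&\theta=0,\\[2pt] 2\bar\Phi(\varepsilon s/4)+\bar\Phi(s\sqrt\theta),&\theta>0.\end{cases}$$

Taking $\xi=1-\theta$ in (4) gives $K_\theta\ge K_0$, so the Bayes signs have the lowest threshold. Taking $\xi=1$ gives $K_\theta\ge K-2\theta\kappa$ for $\theta>0$, and Cauchy–Schwarz gives $K_\theta\le K$. Hence, for $r>0$, the threshold is discontinuous at zero mismatch. When $r\ge2\kappa$, its values are as follows.

| Mismatch | Critical budget |
|---|---|
| $\theta=0$ (Bayes signs) | $r+\kappa$ |
| $0<\theta<1/2$ | $r+2\kappa\sqrt{1-\theta}$ |
| $\theta=1/2$ (e.g., random signs) | $r+\sqrt2\,\kappa$ |

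The error bounds for positive mismatch are informative only for large $s$. The next result shows that the Bayes signs are suboptimal for every $s$.

**Theorem 3:** Assume (2) and $r\ge\lambda_0\kappa$ for a constant $\lambda_0\in(0,1]$. Then
$$\varepsilon^*=\max_{0\le\theta\le1/2}\Big\{\sqrt{1-\theta}+\lambda_0\big(\Phi(s\sqrt\theta)-\tfrac12\big)\Big\}-1$$
is positive. For $0<\varepsilon<\varepsilon^*$ and $k=\lceil r+(1+\varepsilon)\kappa\rceil$, we have $\limsup\mathcal L_{r,m}(k)<\frac12$, whereas $\mathcal L^\sigma_{r,m}(k)\to\frac12$ for the Bayes signs.

For example, under the normalization $s=1$ of [1] and with $r\ge\kappa$, one may take $\varepsilon=0.07$.

## VI. Discussion and Conclusion

We have determined how much a truncation layer adds to the robustness of the network behind it. Two consequences bear on design.

First, [1] suggests placing further truncation layers deeper in the network. Anything after the first affine map is part of $g$ in (1), so such layers cannot raise the threshold.

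Second, the fixed split between top and bottom is costly. Suppose the layer instead deletes the $2r$ entries of largest magnitude. A large entry then survives only behind $2r$ decoys, and the proof of Lemma 1 gives $\|e\|_0\le(k-2r)_+$. The proof of Theorem 2(b) for $\theta=0$ now applies at budget $2r+(1-\varepsilon)\kappa$. This exceeds $K$ by at least $r/2-\varepsilon\kappa$, with the same number of deletions.

Our results have limits. For fixed $s$, the budget at which the best error reaches $1/2$ lies between the bounds of Theorem 3 and Theorem 1(a), and we do not know its exact value. The converse uses unbounded perturbations and does not give an efficient attack. It also does not constrain first layers of full rank, as in typical convolutional networks. Whether training finds witness neurons by itself is a question for future work.

## Appendix A: Proofs of Theorems 1–3

We state four lemmas, deduce the theorems, and then prove the lemmas. Write
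$$\eta=\|\nu\|_\infty,\qquad\Lambda=\sqrt{\log d},\qquad\delta=\eta\Lambda,\qquad N=2r+\sqrt m .$$
By (2), $N\to\infty$ and $N\delta\to0$.

The first two lemmas describe what can pass through the layer.

**Lemma 1:** If $k\ge r$ and $\|u'-u\|_0\le k$, then $[u']_r=u+e+e'$, where $\|e'\|_1\le2(k+r)\|u\|_\infty$ and one of the following holds:

- the nonzero entries of $e$ all have the same sign, and $\|e\|_0\le k-r$;
- $\|e\|_0\le k-2r$.

**Lemma 2:** Let $u^+,u^-$ have the same top $r$ positions and the same bottom $r$ positions, with no ties between deleted entries and survivors. Suppose
$$A([u^+]_r-[u^-]_r)=Ae,$$
where $e$ is supported on survivors and has $a$ positive and $b$ negative entries. Assume one of the following:

(i) $b=0$ and $a\le2(k-r)$;

(ii) $\max(a,b)\le k-r$;

(iii) $a+b\le2k-3r$.

Then changing at most $k$ entries of each vector makes $A[u^+]_r$ and $A[u^-]_r$ equal. Only deleted positions and the support of $e$ are changed.

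For the converse, we want to freeze the deleted entries while keeping the rest of the noise nearly Gaussian. Conditioning on order statistics would cut the densities off sharply and destroy their Fisher information. We instead reveal coordinates at random, with a smooth cutoff.

Call a density $\varphi_i$ on $\mathbb R$ *$\gamma$–regular* if it is even, log-concave, $C^1$, and compactly supported, and if $z_i\sim\varphi_i$ satisfies
$$\mathbb E(\rho_i(z_i)-z_i)^2\le\gamma^2,\qquad\mathbb E(z_i-Z_i)^2\le\gamma^2 .$$
Here $\rho_i=-\varphi_i'/\varphi_i$, and $Z_i$ is some standard normal variable coupled with $z_i$.

**Lemma 3:** Assume (2). Let $W=\operatorname{supp}w$ have more than $3N$ elements, and let $J\subseteq[d]$ satisfy $\|\nu_J\|_2\to0$. There are $T>0$ and a random *hidden set* $H\subseteq W\setminus J$ such that the observation $\mathcal O=(H,x_{W\setminus H})$ has the following properties, uniformly in $w$.

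(a) The laws of $\mathcal O$ under the two labels are at total variation distance $o(1)$.

(b) With probability $1-o(1)$, at least $r$ revealed entries $w_ix_i$ exceed $T$, and at least $r$ lie below $-T$. Every hidden entry satisfies $|w_ix_i|<T$.

(c) Given $(\mathcal O,y)$, the variables $z_i$, $i\in H$, are independent. Their densities do not depend on $y$ and are $\gamma$–regular with $\gamma=o(1)$.

The last lemma replaces a shift of the mean by a few moves with prescribed directions.

**Lemma 4:** Let $z$ have independent coordinates with $\gamma$–regular densities. Let $B$ be a matrix with at most $m$ rows, which are orthonormal, and with columns $b_i$. For $\|\beta\|_2\le s$, define
$$\kappa_\beta=\frac1{\sqrt{2\pi}}\sum_i|\beta_i|\,\|b_i\|_2,\qquad\Delta=s+2\gamma s\sqrt m .$$
For a countable union $E$ of compact sets, let
$$E^n=E+\Big\{\sum_i\tau_i\beta_ib_i:\ \tau\ge0,\ \|\tau\|_0\le n\Big\},$$
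which is again such a union. If $\ell=n-2\kappa_\beta>0$, then for every $v$,
$$\mathbb P(v+2B\beta+Bz\in E^n)\ \ge\ \mathbb P(v+Bz\in E)-\frac{4\Delta}{\ell}-\frac{4(\kappa_\beta+\Delta)}{\ell^2}.$$

We now prove the theorems.

*Proof of Theorems 1(a) and 2(a):* Fix a network. All estimates below are uniform over this choice. If $|W|\le3N$, then $\|\nu_W\|_2^2\le3N\eta^2\to0$, and even the clean error is at least $\frac12-o(1)$.

Otherwise, apply Lemma 3. For Theorem 2 with $\theta=0$, take $J=\{i:\sigma_i\nu_i<0\}$. In all other cases take $J=\emptyset$. Fix an observation satisfying Lemma 3(b) whose revealed entries $w_ix_i$ are distinct.

On the box $\mathcal X=\{x_H:|w_ix_i|<T\text{ for all }i\in H\}$, the deleted positions are fixed and lie in $W\setminus H$. Hence
$$A[w\odot x]_r=\text{const}+A_H\operatorname{diag}(w_H)\,x_H\qquad\text{on }\mathcal X .$$
Let $R_y\subseteq\mathcal X$ be the set of points classified as $y$ under every attack of budget $k$. It is coanalytic, hence Lebesgue measurable. Put $P_y=\mathbb P(y\nu_H+z_H\in R_y)$, with $z_H$ as in Lemma 3(c). We claim that
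$$P_++P_-\le1+o(1).\tag{5}$$

If $A_H\operatorname{diag}(w_H)=0$, one of the sets $R_\pm$ is empty and (5) holds. Otherwise, let $B$ have orthonormal rows and the same kernel as this matrix. Write $\nu_H=\beta^1+\beta^2$, where $\beta^1$ is supported on $\{w_i\nu_i>0\}$ and $\beta^2$ on $\{w_i\nu_i<0\}$. Set
$$\kappa_j=\kappa_{\beta^j},\qquad n_j=\lceil2\kappa_j+\varepsilon\kappa/2\rceil .$$
Let $\xi=m^{-1}\sum_{i\in\operatorname{supp}\beta^1}\|b_i\|_2^2$. Since $\sum_i\|b_i\|_2^2\le m$, Cauchy–Schwarz gives
$$\kappa_1\le\kappa\sqrt\xi\,\frac{\|\beta^1\|_2}s,\qquad\kappa_2\le\kappa\sqrt{1-\xi}\,\frac{\|\beta^2\|_2}s,\qquad\kappa_1+\kappa_2\le\kappa .\tag{6}$$

Take a compact set $R\subseteq R_-$ whose probability is at least $P_--1/d$. Apply Lemma 4 to the set $BR$ with $v=-B\nu_H$ and $(\beta^1,n_1)$. Then apply it to the resulting set with $v=-B\nu_H+2B\beta^1$ and $(\beta^2,n_2)$. Both losses are $o(1)$, because $\ell\ge\varepsilon\kappa/2$, $\Delta=o(\kappa)$, and $\kappa\to\infty$. The final set $E'$ satisfies
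$$\mathbb P\big(B(\nu_H+z_H)\in E'\big)\ge P_--o(1).$$

To prove (5), it remains to show that $E'$ is disjoint from $BR_+$. Suppose it is not. Then there are points of $R_+$ and $R_-$ whose weighted inputs $u^\pm$ satisfy $A([u^+]_r-[u^-]_r)=Ae$. Here $e$ is supported on $H$ and has at most $n_1$ positive and $n_2$ negative entries. There are two cases.

- *Theorem 1, or Theorem 2 with $\theta>0$.* By (6), $\Gamma(\kappa_1,\kappa_2)$ is at most $K$ or $K_\theta+o(\kappa)$, respectively. Thus $k\ge\Gamma(\kappa_1,\kappa_2)+(\varepsilon-o(1))\kappa$. For large $d$, this gives $\max(n_1,n_2)\le k-r$ or $n_1+n_2\le2k-3r$.
- *Theorem 2 with $\theta=0$.* Our choice of $J$ gives $\beta^2=0$. Hence $e\ge0$, and $n_1\le2(k-r)$ for large $d$.

In both cases Lemma 2 applies. The entries it changes have nonzero weights, so the changes are valid attacks on the inputs. The two attacked inputs receive the same label, contradicting the definition of $R_\pm$. This proves (5).

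The robust accuracy is $\frac12\mathbb E[P_+\mid y=1]+\frac12\mathbb E[P_-\mid y=-1]$. By (5) and Lemma 3(a)–(b), it is at most $\frac12+o(1)$. ∎

*Proof of Theorem 2(b):* The error is nondecreasing in $k$, and $r+\kappa\le K_\theta\le r+2\kappa$. We may therefore assume $0\le q\le2\kappa$. Use the network (3) with $c=\sqrt{N\delta}$ and a constant $\xi$ chosen below. Let $u=w\odot x$.

*Step 1: the effect of an attack.* Since $m\eta^2\to0$, every block has $\|\nu_I\|_2=\Theta(m^{-1/2})$. Also $\lambda\le3\kappa$. Hence $f$ is $O(\kappa/c)$–Lipschitz in the $\ell_1$ norm. With probability $1-o(1)$ we have $\|z\|_\infty\le2\Lambda$, and so $\|u\|_\infty\le3\delta$. The term $e'$ of Lemma 1 then changes $f$ by $O(\kappa N\delta/c)=o(\kappa)$.

Next consider $e$. The first summand of $f$ is nondecreasing in every coordinate, and changes by at most one per altered coordinate. The second is nonincreasing in every coordinate, and its range has length at most $q$. If $e$ has one sign, the two summands move in opposite directions, each by at most $q$. Otherwise, $f$ moves by at most $(k-2r)+\lambda\le q$. Thus, with probability $1-o(1)$,
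$$\sup_{\|x'-x\|_0\le k}\big|f([w\odot x']_r)-f(u)\big|\le q+o(\kappa).\tag{7}$$

*Step 2: the clean score.* Given $y$, the votes of the blocks at $u$ are independent. After multiplication by $y$, the vote of block $I$ has the law of $\operatorname{clip}_1((\|\nu_I\|_2+Z)/c)$, with $Z$ standard normal. Its variance tends to $1/4$, and its mean is
$$\frac1c\int_{-c/2}^{c/2}\big(\Phi(t+\|\nu_I\|_2)-\Phi(t)\big)\,dt=(1+o(1))\frac{\|\nu_I\|_2}{\sqrt{2\pi}} .$$
The central limit theorem for bounded variables gives, for each label,
$$\frac{yU_1(u)}\kappa\Rightarrow\mathcal N\Big(\sqrt{(1-\theta)\xi},\frac{\pi\xi}{2s^2}\Big),\qquad\frac{yU_2(u)}\kappa\Rightarrow\mathcal N\Big(\sqrt{\theta(1-\xi)},\frac{\pi(1-\xi)}{2s^2}\Big).\tag{8}$$
If $\theta>0$, then $yV(u)$ equals $\frac12$ with probability tending to $\Phi(s\sqrt\theta)$, and $-\frac12$ with probability tending to $\bar\Phi(s\sqrt\theta)$.

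*Step 3: the margin.* If $\theta=0$, take $\xi=1$ and $\lambda=0$. Then $f=U_1$ and $q\le(1-\varepsilon)\kappa$, and the claim follows from (7) and (8).

Let $\theta>0$, and denote the two arguments of $\Gamma$ in (4) by $\kappa_1,\kappa_2$. They range over the quarter ellipse $\kappa_1^2/(1-\theta)+\kappa_2^2/\theta=\kappa^2$. If $\kappa_2>\kappa_1$, exchanging them gives a point on or inside the ellipse. Since $\Gamma$ is symmetric and nondecreasing, some maximizer has $\kappa_1\ge\kappa_2$.

It suffices to treat subsequences on which these maximizers converge to some $\xi$. Using this $\xi$, the hypothesis on $k$ gives
$$\kappa_1\ge\frac q2+\frac{\varepsilon\kappa}2-o(\kappa),\qquad\kappa_1+\kappa_2+\frac r2\ge q+\varepsilon\kappa-o(\kappa).\tag{9}$$
Take $\lambda=\min\{r,3\kappa\}$. Consider the event that $yV(u)=\frac12$ and $yU_j(u)\ge\kappa_j-\varepsilon\kappa/3$ for $j=1,2$. Since $\sqrt{2/\pi}/3>1/4$, Step 2 bounds the probability of its complement by $2\bar\Phi(\varepsilon s/4)+\bar\Phi(s\sqrt\theta)+o(1)$. On this event,
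$$y\operatorname{clip}_q(U_2+\lambda V)\ge\min\Big\{\frac q2,\ \kappa_2+\frac r2-\frac{\varepsilon\kappa}3\Big\}.$$
This is immediate if $\lambda=r$. If $\lambda=3\kappa$, it holds because $y(U_2+\lambda V)>\kappa\ge q/2$. Together with (9), it gives $yf(u)\ge q+\varepsilon\kappa/6-o(\kappa)$. By (7), no attack changes the sign of the score. ∎

*Proof of Theorem 1(b):* Since $\eta\to0$, there are sign patterns with mismatch tending to $\theta=\varepsilon/4$. For this value, $K_\theta\ge K-\varepsilon\kappa/2$. Theorem 2(b), with $\varepsilon/2$ in place of $\varepsilon$, bounds the limiting error by $2\bar\Phi(\varepsilon s/8)+\bar\Phi(s\sqrt\varepsilon/2)\le3\bar\Phi(\varepsilon s/8)$. ∎

*Proof of Theorem 3:* The expression being maximized is $1+\lambda_0s\sqrt{\theta/2\pi}+O(\theta)$ near zero, so $\varepsilon^*>0$. The claim about the Bayes signs is Theorem 2(a).

Let $\theta>0$ be a maximizer. Use (3) with mismatch tending to $\theta$, with $\xi=1$, and with $\lambda=\lambda_0\kappa$. Since $\lambda\le q$, we have $f=U_1+\lambda V$, and the two terms are independent given $y$. Steps 1 and 2 above still apply. For each label, they give
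$$\frac{yf(u)-q}{\kappa}\Rightarrow X,$$
where $X$ has a continuous law and mean $\varepsilon^*-\varepsilon>0$. Because
$$\mathbb EX=\int_0^\infty\big(\mathbb P(X>t)-\mathbb P(X<-t)\big)\,dt,$$
some $t\ge0$ satisfies $\mathbb P(X>t)+\mathbb P(X>-t)>1$. By (7), the classifier $\operatorname{sgn}(f-t\kappa)$ has limiting robust accuracy at least half of this sum. ∎

It remains to prove the lemmas.

*Proof of Lemma 1:* Let $M=\|u\|_\infty$. Let $e$ be the restriction of $[u']_r-u$ to the survivors with $|u'_i|>M$, and let $e'$ be the remainder. Each of the $2r$ deleted positions contributes at most $M$ to $\|e'\|_1$. Each of the at most $k$ changed survivors contributes at most $2M$.

If $e$ has a positive entry, some survivor exceeds $M$. The top $r$ entries of $u'$ then exceed $M$ too, so all of them were changed. Likewise, a negative entry of $e$ means that the bottom $r$ entries were changed. Counting changed coordinates gives the two alternatives. ∎

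*Proof of Lemma 2:* Increasing the top $r$ entries of a vector leaves the output of the layer unchanged. Once they are large enough, survivors can be raised by any prescribed amounts and remain survivors. The same holds for lowering. So, with budget $k$, we can move $k-r$ survivors in one direction, or $k-2r$ survivors in arbitrary directions.

Each entry $e_i$ can be cancelled either by adding it to $u_i^-$ or by subtracting it from $u_i^+$.

In case (i), cancel up to $k-r$ entries by raising $u^-$, and the rest by lowering $u^+$.

In case (ii), cancel the positive entries by raising $u^-$, and the negative entries by raising $u^+$.

In case (iii), we have $k\ge r$ and may assume that (ii) fails. Then more than $k-r$ entries share a sign. Cancel $k-r$ of them in $u^-$. At most $k-2r$ entries remain, and we cancel these in $u^+$. ∎

*Proof of Lemma 3:* For large $d$, we have $|W|\bar\Phi(\eta)>N$. We can therefore choose $T>0$ such that the numbers $t_i=T/|w_i|$ satisfy
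$$\sum_{i\in W}\bar\Phi(t_i+\eta)=N .$$
Define $p_i=\mathbb P(|Z|>t_i-\eta-1/\Lambda)$. For large $d$, $2\eta\le1/\Lambda$, so $p_i\le2\bar\Phi(t_i+\eta-2/\Lambda)$.

If $t_i+\eta\le3\Lambda$, the bound $-(\log\bar\Phi)'(t)\le t_++1$ gives $p_i\le2e^8\bar\Phi(t_i+\eta)$. Otherwise, $p_i\le2\bar\Phi(2\Lambda)\le2d^{-2}$. Hence
$$\sum_{i\in W}p_i=O(N).\tag{10}$$

Call $i\in W$ *heavy* if $i\in J$ or $p_i>\delta/\Lambda^2$, and *light* otherwise. Heavy coordinates are always revealed. Each light coordinate is hidden independently with probability $\sin^2\alpha_i(z_i)$, where
$$\alpha_i(t)=\frac\pi2\min\big\{1,\ \Lambda(t_i-\eta-|t|)_+\big\}.$$

*Part (a).* Given $y$, the coordinates of the observation are independent, and the probability of hiding coordinate $i$ does not depend on $y$. Let $\varphi$ be the standard normal density. A revealed coordinate has sub-density $\psi_i(\cdot-y\nu_i)^2$, where $\psi_i=\sqrt\varphi$ for heavy $i$ and $\psi_i=\sqrt\varphi\cos\alpha_i$ for light $i$. The squared Hellinger distance in coordinate $i$ is therefore
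$$\int\big(\psi_i(t-\nu_i)-\psi_i(t+\nu_i)\big)^2dt\le4\nu_i^2\int(\psi_i')^2 .$$

For heavy $i$, the last integral is $1/4$. By (10), the heavy coordinates contribute at most $\|\nu_J\|_2^2+O(\eta^2N\Lambda^2/\delta)=\|\nu_J\|_2^2+O(N\delta)$.

For light $i$, we have $\psi_i'(t)^2\le\varphi(t)(t^2+\pi^2\Lambda^2)/4$, and $\psi_i'$ vanishes outside a set of Gaussian measure $p_i$. Splitting at $|t|=2\Lambda$ bounds the integral by $O(\Lambda^2p_i+1/d)$. The light coordinates thus contribute $O(N\delta^2)$.

Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. This proves (a).

*Part (b).* A hidden coordinate has $|z_i|<t_i-\eta$, so $|w_ix_i|<T$. Given $y$, the number of entries above $T$ is a sum of independent indicators with mean at least $N\ge2r$. By Chebyshev's inequality, it is less than $r$ with probability at most $4/N$. The entries below $-T$ are treated in the same way.

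*Part (c).* The hidden noise variables are independent, with densities $\varphi_i\propto\varphi\sin^2\alpha_i$. The normalizing constants are at least $1-p_i$. These densities are even, $C^1$, and compactly supported. They are log-concave because $\sin\alpha_i$ is concave on its support. Since $\rho_i(t)-t=-2\alpha_i'(t)\cot\alpha_i(t)$,
$$\mathbb E(\rho_i(z_i)-z_i)^2\le\frac{\pi^2\Lambda^2p_i}{1-p_i}=O(\delta).$$

For the coupling, set $z_i=Z_i$ with probability $\sin^2\alpha_i(Z_i)$, and otherwise draw $z_i$ afresh from $\varphi_i$. The two variables differ with probability at most $p_i$ and have bounded fourth moments. Hence $\mathbb E(z_i-Z_i)^2=O(\sqrt{p_i})=o(1)$. ∎

*Proof of Lemma 4:* By translating $E$, assume $v=0$. The vector $Y=Bz$ has a compactly supported $C^1$ density $\varphi_Y$. It is log-concave, since marginals of log-concave densities are log-concave [15]. Integration by parts gives the score identity
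$$\rho(Y):=-\frac{\nabla\varphi_Y(Y)}{\varphi_Y(Y)}=\mathbb E\Big[\sum_i\rho_i(z_i)b_i\ \Big|\ Y\Big].$$
Define $\Xi_i=\beta_i\langle b_i,\rho(Y)\rangle$ and $\Xi=\sum_i(\Xi_i)_+$. We first show that
$$\mathbb E|\Xi-\kappa_\beta|\le\Delta.\tag{11}$$

Take the pairs $(z_i,Z_i)$ independent across $i$. Then $Y_0=\sum_iZ_ib_i$ is standard Gaussian. Each of the families $\rho_i(z_i)-z_i$ and $z_i-Z_i$ consists of independent centered variables of variance at most $\gamma^2$. By Jensen's inequality and $BB^{\mathsf T}=I$, every fixed vector $a$ satisfies
$$\|\langle a,\rho(Y)-Y_0\rangle\|_{L^2}\le\|\langle a,\rho(Y)-Y\rangle\|_{L^2}+\|\langle a,Y-Y_0\rangle\|_{L^2}\le2\gamma\|a\|_2 .$$
Let $\Xi'=\sum_i(\beta_i\langle b_i,Y_0\rangle)_+$. It follows that
$$\mathbb E|\Xi-\Xi'|\le2\gamma\sum_i|\beta_i|\|b_i\|_2\le2\gamma s\sqrt m .$$
The variable $\Xi'$ has mean $\kappa_\beta$. It is an $s$–Lipschitz function of $Y_0$, since $\sum_i|\beta_i\langle b_i,a\rangle|\le s\|a\|_2$. The Gaussian Poincaré inequality [16] gives $\operatorname{Var}\Xi'\le s^2$, and (11) follows.

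Next, let $h(v)$ be the least $j\le n$ with $v\in E^j$, and set $h(v)=n+1$ if there is none. Choose a nondecreasing, piecewise quadratic $C^1$ function $\omega$ that equals $0$ on $(-\infty,0]$ and $1$ on $[\ell,\infty)$, with $\omega'\le2/\ell$ and with $\omega'$ being $4/\ell^2$–Lipschitz. For $t\in[0,2]$, put
$$F_t=\omega(h-\kappa_\beta t),\qquad D_t=\omega'(h-\kappa_\beta t).$$
If $v'=v+\tau\beta_ib_i$ with $\tau\ge0$, then $h(v)\ge h(v')-1$. Therefore
$$F_t(v')-F_t(v)\le D_t(v')+2/\ell^2.\tag{12}$$

Let $Q(t)=\mathbb EF_t(tB\beta+Y)$. Differentiating $\int F_t(v)\varphi_Y(v-tB\beta)\,dv$ gives
$$Q'(t)=-\kappa_\beta\,\mathbb ED_t+\sum_i\mathbb E[F_t\,\Xi_i],$$
where $F_t$ and $D_t$ are evaluated at $tB\beta+Y$.

Fix $i$ with $\beta_ib_i\ne0$, and a line with direction $\beta_ib_i$. On this line, $\varphi_Y\Xi_i$ is minus the derivative of $\varphi_Y$. Its positive and negative parts therefore have equal mass. By log-concavity, the negative part lies before the positive part. We couple the two parts, apply (12), and integrate over all parallel lines to obtain
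$$\mathbb E[F_t\,\Xi_i]\le\mathbb E\big[(D_t+2/\ell^2)(\Xi_i)_+\big].$$
Summing over $i$ and using (11),
$$Q'(t)\le\mathbb E\big[D_t(\Xi-\kappa_\beta)\big]+\frac{2\,\mathbb E\Xi}{\ell^2}\le\frac{2\Delta}\ell+\frac{2(\kappa_\beta+\Delta)}{\ell^2}.$$
Finally, $Q(0)\le\mathbb P(Y\notin E)$ and $Q(2)\ge\mathbb P(2B\beta+Y\notin E^n)$. Integrating over $[0,2]$ proves the lemma. ∎
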